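# A short proof of the projected eigenvalue bound for graph partitioning

Claude

*Autonomous unpublished manuscript*

Consider a graph with real edge weights whose nodes are to be split into $k\ge 2$ nonempty blocks of prescribed sizes. We give a short, self-contained proof of the bound of Rendl and Wolkowicz on the weight of the uncut edges. The proof needs neither a parametrization of the feasible set nor a quoted trace inequality. One telescoping sum estimates both the quadratic and the linear term. It rests on the fact that adding a positive semidefinite matrix lowers no eigenvalue.

## 1. Introduction

Consider an undirected, loopless graph on the nodes $1,\dots,n$, with real edge weights and weighted adjacency matrix $A$. Fix $k\ge2$ and integers $m_1\ge\dots\ge m_k\ge1$ with sum $n$. The graph partitioning problem asks for blocks $S_1,\dots,S_k$ of these sizes that partition the nodes and keep as much edge weight as possible inside the blocks.

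A partition is recorded by the $n\times k$ matrix $X$ whose $j$th column is the indicator vector of $S_j$. We write $F$ for the set of these matrices. The weight of the uncut edges is $\frac12\operatorname{tr}X^TAX$, so the problem reads

$$\textbf{(P)}\qquad \max\left\{\tfrac12\operatorname{tr}X^TAX : X\in F\right\}.$$

The main bound of Rendl and Wolkowicz [12, theorem 4.1] estimates (P) by the sum of an eigenvalue term, a degree term and a constant. We prove this bound in full generality.

The idea is as follows. After the columns of $X$ are centred, their Gram matrix is the same for every partition. We build this matrix from rank-one pieces, one for each eigenvector of the projected adjacency matrix. Its $j$th eigenvalue never decreases during the construction, and it cannot leave zero before step $j$. These two observations give the eigenvalue term.

Section 2 turns the observations into a lemma, and section 3 proves the bound. Section 4 deduces the versions for equal block sizes, constant row sums and perturbed diagonals, including the second general bound of [12], its theorem 5.1.

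### 1.1. EARLIER PROOFS AND RELATED WORK

Eigenvalue bounds for (P) begin with Donath and Hoffman [5]. Barnes and Hoffman [2] combine them with linear programming. Later bounds of other kinds appear in [1, 4].

The proof in [12] adapts the projection method of Hadley, Rendl and Wolkowicz [8] for the quadratic assignment problem. It parametrizes the matrices with given row and column sums and rewrites (P) in the new variable. It then quotes a Hoffman–Wielandt type trace inequality for the quadratic term and solves a transportation problem for the linear term. Pong, Sun, Wang and Wolkowicz [11] take the same route for a related cut problem. The splitting into three terms that we use is due to [8, 12]. Centred block labels and their Gram matrix also occur in the work of Riolo and Newman [13] on the Laplacian relaxation.

The trace inequality carries the analytic content of the proofs in [8, 11, 12]. Its usual proofs go through doubly stochastic matrices [9, 10], or through Ky Fan's inequalities for partial sums [6] followed by a majorization argument, as in [14]. Our lemma 2.2 is a form of this classical inequality, and we claim no novelty for its statement.

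The spectra of partial sums that appear in our proof are the *eigensteps* of frame theory [3, 7]. The closest argument we know is in [7, section 3], where Schur's majorization inequalities are derived from them. Our contribution is to sum the increments of each eigenvalue separately, which bypasses majorization, and to apply this directly to the centred partition matrix. We have not seen this argument in print, although it is elementary enough to have been noticed before.

**EXAMPLE 1**

To illustrate the proof we use the unweighted star with centre 1 and leaves 2, 3, 4, and block sizes $2,1,1$. The partition $\{1,2\},\{3\},\{4\}$ is optimal and has value 1.

## 2. Preliminaries

The eigenvalues of a symmetric matrix $B$ are written $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$, and $s(B)$ is the sum of its entries. Let $u_l\in\mathbb R^l$ be the all-ones vector. Put

$$m=(m_1,\dots,m_k)^T,\qquad \bar m=(\sqrt{m_1},\dots,\sqrt{m_k})^T,\qquad M=\operatorname{diag}(m),\qquad r=Au_n .$$

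Every $X\in F$ satisfies

$$Xu_k=u_n,\qquad X^Tu_n=m,\qquad X^TX=M. \tag{1}$$

Let the columns of $V$ and $W$ be orthonormal bases of $u_n^\perp$ and $\bar m^\perp$, respectively, so that

$$VV^T=I-\tfrac1n u_nu_n^T,\qquad WW^T=I-\tfrac1n\bar m\bar m^T .$$

As in [12], set $\hat A=V^TAV$ and $\hat M=W^TMW$. The eigenvalues of these matrices do not depend on the bases chosen, and $\hat M$ is positive definite.

The first lemma is Weyl's monotonicity principle. We include its standard proof.

**LEMMA 2.1**

*If $B$ and $C$ are symmetric $l\times l$ matrices and $C-B$ is positive semidefinite, then $\lambda_j(B)\le\lambda_j(C)$ for all $j$.*

*Proof*

The span of the first $j$ eigenvectors of $B$ and the span of the last $l-j+1$ eigenvectors of $C$ share a unit vector $z$. Hence $\lambda_j(B)\le z^TBz\le z^TCz\le\lambda_j(C)$. □

**LEMMA 2.2**

*Let $a_1\ge\dots\ge a_q$ be real numbers and $g_1,\dots,g_q\in\mathbb R^l$. If $K=\sum_i g_ig_i^T$ has rank $\rho$, then*

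$$\sum_{i=1}^q a_i\|g_i\|^2\le\sum_{j=1}^{\rho}a_j\lambda_j(K).$$

*Proof*

Put $K_0=0$ and $K_i=g_1g_1^T+\dots+g_ig_i^T$. By lemma 2.1,

$$\delta_{ij}:=\lambda_j(K_i)-\lambda_j(K_{i-1})\ge0 .$$

Taking traces gives $\sum_j\delta_{ij}=\|g_i\|^2$, and telescoping gives $\sum_i\delta_{ij}=\lambda_j(K)$. In particular, $\delta_{ij}=0$ for $j>\rho$. Also $\delta_{ij}=0$ for $i<j$, because $K_i$ and $K_{i-1}$ are then positive semidefinite of rank less than $j$. Therefore

$$\sum_i a_i\|g_i\|^2=\sum_{j\le\rho}\ \sum_{i\ge j}a_i\delta_{ij}\le\sum_{j\le\rho}a_j\sum_{i\ge j}\delta_{ij}=\sum_{j\le\rho}a_j\lambda_j(K).\qquad\square$$

## 3. The bound for (P)

**THEOREM 3.1** [12, theorem 4.1]

*Let $A$ be a real symmetric $n\times n$ matrix, let $k\ge2$, and let $m_1\ge\dots\ge m_k$ be positive integers with sum $n$. Number the nodes so that $r_1\ge\dots\ge r_n$. Let $R_1$ be the sum of the first $m_1$ entries of $r$, let $R_2$ be the sum of the next $m_2$, and so on. Then every $X\in F$ satisfies*

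$$\frac12\operatorname{tr}X^TAX\le\frac12\sum_{j=1}^{k-1}\lambda_j(\hat A)\lambda_j(\hat M)+\frac1n\sum_{j=1}^kR_jm_j-\frac1{2n^2}s(A)s(M^2). \tag{2}$$

*Proof*

Choose the columns $v_1,\dots,v_{n-1}$ of $V$ so that $\hat A$ is diagonal with nonincreasing entries, and put $g_i=X^Tv_i$. The centred partition matrix is

$$Y=VV^TX=X-\tfrac1nu_nm^T .$$

Evaluating $\operatorname{tr}Y^TAY$ from each of these two expressions gives

$$\sum_{i=1}^{n-1}\lambda_i(\hat A)\|g_i\|^2=\operatorname{tr}X^TAX-\frac2n\,r^TXm+\frac1{n^2}s(A)s(M^2). \tag{3}$$

With $C=M^{1/2}W$ we have

$$\sum_{i=1}^{n-1} g_ig_i^T=X^TVV^TX=M-\tfrac1nmm^T=CC^T .$$

The nonzero eigenvalues of $CC^T$ are the $k-1$ eigenvalues of $C^TC=\hat M$. Thus lemma 2.2 gives

$$\sum_{i=1}^{n-1}\lambda_i(\hat A)\|g_i\|^2\le\sum_{j=1}^{k-1}\lambda_j(\hat A)\lambda_j(\hat M). \tag{4}$$

Finally, the $i$th entry $t_i$ of $t=Xm$ is the size of the block containing node $i$. In nonincreasing order, these entries are $m_1$ repeated $m_1$ times, then $m_2$ repeated $m_2$ times, and so on. Apply lemma 2.2 to the numbers $r_i$ and the vectors $\sqrt{t_i}\,e_i$, where $e_i$ is the $i$th unit vector. Here $K=\operatorname{diag}(t)$, and we obtain the rearrangement inequality

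$$r^TXm\le\sum_{j=1}^kR_jm_j. \tag{5}$$

Inserting (4) and (5) into (3) proves (2). □

*Remark*

The derivation of (3) and (4) uses only the equations (1), and not the integrality of $X$. The proof also shows that the eigenvalues of $\hat M$ can be computed from the explicit matrix $M-\frac1nmm^T$.

**EXAMPLE 1** (continued)

Take

$$v_1=\tfrac1{\sqrt2}(0,0,1,-1)^T,\qquad v_2=\tfrac1{\sqrt6}(0,2,-1,-1)^T,\qquad v_3=\tfrac1{\sqrt{12}}(3,-1,-1,-1)^T .$$

Then $\hat A=\operatorname{diag}(0,0,-\frac32)$. For the optimal partition above, the two largest eigenvalues of $K_1,K_2,K_3$ are $(1,0)$, $(1,1)$ and $(\frac32,1)$. The bound (2) equals $0+\frac52-\frac98=\frac{11}8$, and (5) holds with equality. The whole gap comes from the late increment $\delta_{31}=\frac12$, which costs

$$\tfrac12\big(\lambda_1(\hat A)-\lambda_3(\hat A)\big)\delta_{31}=\tfrac38 .$$

## 4. Special cases and diagonal perturbations

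We keep the assumptions on $A$ and $m$ from theorem 3.1. Let $\mathcal R\supseteq F$ be the set of real $n\times k$ matrices satisfying (1). Choose $V$ and $W$ so that $\hat A$ and $\hat M$ are both diagonal with nonincreasing entries. Let $V_1$ consist of the first $k-1$ columns of $V$, and put

$$X^*=\tfrac1nu_nm^T+V_1W^TM^{1/2}.$$

**COROLLARY 4.1** [12, corollaries 4.1 and 4.2]

*Suppose that all block sizes are equal, or that all row sums of $A$ are equal. Then*

$$\max_{X\in\mathcal R}\ \frac12\operatorname{tr}X^TAX=\frac12\sum_{j=1}^{k-1}\lambda_j(\hat A)\lambda_j(\hat M)+\frac1{2n^2}s(A)s(M^2), \tag{6}$$

*and $X^*$ is a maximizer. For equal block sizes, the right side is $\frac n{2k}\sum_{j=1}^{k-1}\lambda_j(\hat A)+\frac1{2k}s(A)$.*

*Proof*

Let $X\in\mathcal R$. In the first case, $Xm=\frac nku_n$, $s(M^2)=n^2/k$ and $\hat M=\frac nkI$. In the second case, $r=\frac1ns(A)u_n$. In both cases $r^TXm=\frac1ns(A)s(M^2)$, so (3) and (4) give "$\le$" in (6).

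The matrix $X^*$ satisfies (1), because $W^T\bar m=0$, $V_1^Tu_n=0$ and $M^{1/2}WW^TM^{1/2}=M-\frac1nmm^T$. For $X=X^*$, the vector $g_i$ is the $i$th column of $M^{1/2}W$ when $i<k$, and is zero otherwise. Hence $\|g_i\|^2=\lambda_i(\hat M)$ for $i<k$, and (4) is an equality. □

**COROLLARY 4.2** [12, theorem 5.1 and the inequality of lemma 5.3]

*Let $d\in\mathbb R^n$ have entries summing to zero, and put $A(d)=A+\operatorname{diag}(d)$ and $\hat A(d)=V^TA(d)V$. Suppose that all block sizes are equal, or that $d_i=\frac1ns(A)-r_i$ for all $i$. Then every $X\in F$ satisfies*

$$\frac12\operatorname{tr}X^TAX\le\frac12\sum_{j=1}^{k-1}\lambda_j(\hat A(d))\lambda_j(\hat M)+\frac1{2n^2}s(A)s(M^2).$$

*The right side is the maximum of $\frac12\operatorname{tr}X^TA(d)X$ over $\mathcal R$. It is attained at the matrix $X^*$ formed from $A(d)$.*

*Proof*

For $X\in F$, the diagonal of $XX^T$ consists of ones, so $\operatorname{tr}X^TA(d)X=\operatorname{tr}X^TAX$. Moreover, $s(A(d))=s(A)$, and in the second case $A(d)$ has equal row sums. Apply corollary 4.1 to $A(d)$. □

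## 5. Summary and conclusions

We have proved the projected eigenvalue bound for arbitrary real weights and arbitrary positive block sizes. The proof consists of the identity (3) and two applications of lemma 2.2. It assumes only the spectral theorem and the fact that $CC^T$ and $C^TC$ have the same nonzero eigenvalues.

Three parts of the original argument are no longer needed:

- The parametrization and the equivalent program [12, lemma 3.1 and theorem 3.1] are replaced by subtracting the column means of $X$.
- The quoted trace inequality [12, theorem 2.1] is replaced by a telescoping sum, with no use of doubly stochastic matrices, Ky Fan's principle or summation by parts.
- The transportation problem is replaced by the diagonal case of the same sum.

The bounds themselves are those of [12]. The equivalent program has other uses in that paper, such as the refined bound for two unequal blocks, which we have not revisited.
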